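\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ERM}{\operatorname{ERM}}
\newcommand{\KL}{\operatorname{KL}}

\title{A Short Proof of the Optimal Agnostic PAC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a class of binary classifiers with VC dimension $d\ge1$ and smallest
risk $L^*$.  We give a short proof of the optimal agnostic PAC bound of
Mathiasen, Qian, and Zhivotovskiy.  The learner averages empirical risk
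minimizers over all subsamples of one fixed size and picks a threshold on
held-out data.  Given $n$ i.i.d.\ observations, its risk satisfies
\[
 L(\widehat h)\le L^*+400\sqrt{\frac{L^*(d+\log(6/\delta))}{n}}
 +400^2\,\frac{d+\log(6/\delta)}{n}
\]
with probability at least $1-\delta$, for each $0<\delta<1$.  The main new
step is to condition the sample on the failure event and to apply a
leave-one-out inequality under the conditional law, which is still
exchangeable.  This replaces the suffix averaging and the forward and reverse
martingales of earlier proofs, including the simplified proof of Hanneke and
Shaeiri.  Doob's inequality replaces their local Rademacher complexity
argument.
\end{abstract}

\section{Introduction}

How closely a learner can approach the best classifier in a given class is a
question as old as VC theory and the PAC model \cite{VC1971,Valiant1984}.  To
state it, fix a class $\Hc\subseteq\{-1,+1\}^{\mathcal X}$ of VC dimension
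$d\ge1$, and let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be drawn independently from
a distribution $P$ on $\Zc=\mathcal X\times\{-1,+1\}$.  The risk of a
classifier $h$ is $L(h)=P\{(x,y):h(x)\ne y\}$, and the benchmark is
$L^*=\min_{h\in\Hc}L(h)$.\footnote{Our conventions are those of \cite{MQZ}:
the minimum exists, and classifiers and functions of the data are measurable.
Logarithms are natural, $[t]=\{1,\ldots,t\}$, and $a_+=\max(a,0)$.}

The two extreme cases were understood first.  If $L^*$ is of constant order,
chaining shows that empirical risk minimization (ERM) is optimal.  If $L^*=0$,
the optimal rate at confidence $1-\delta$ is $(d+\log(1/\delta))/n$.  It was
reached by Hanneke \cite{Hanneke2016}, following Simon \cite{Simon2015}, and
later by bagging \cite{Larsen2023} and by aggregating one-inclusion rules
\cite{HLW1994,ACSZ2023}.

Between these extremes, the lower bounds of Devroye, Gy\"orfi, and Lugosi
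\cite{DGL1996} show that, in the nontrivial range of the parameters, no
learner can guarantee an excess risk of smaller order than
\begin{equation}\label{eq:rate}
 \sqrt{\frac{L^*(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}.
\end{equation}
The upper bounds in \cite{HLZ2024,AHV2025} match \eqref{eq:rate} on parts of
the range of $L^*$.  Mathiasen, Qian, and Zhivotovskiy \cite{MQZ} were the
first to match it everywhere.  They obtain a leave-one-out bound from an
isoperimetric inequality on the Boolean cube and Hall's theorem, and then
convert it into a PAC bound.

The simplest earlier proof known to us is due to Hanneke and Shaeiri
\cite{HS}, who work in the more general adversarially robust model.  It has
three stages.  The first is a short leave-one-out bound for a truncated loss
of bagged ERM, which makes the cube unnecessary.  The other two follow
\cite{MQZ}.  The bagged scores are averaged again, over a range of sample
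sizes, and this suffix average is controlled by a reverse and a forward
martingale.  Then a threshold is chosen by means of \cite[Lemma~3.3]{MQZ}.  The
proof of that lemma requires a local entropy bound, a second chaining
argument, and the local Rademacher theorem of \cite{BBM2005}, which rests on
Talagrand's concentration inequality.

We replace both of these later stages by short elementary arguments.  The
learner becomes simpler as well: it is ordinary bagging without replacement
\cite{Breiman1996,BY2002}, with a tuned threshold.

\begin{theorem}[The optimal agnostic PAC bound]\label{thm:pac}
Algorithm~\ref{alg:main} is deterministic and is given neither $L^*$ nor
$\delta$.  For all $P$, all $n\ge1$, and all $0<\delta<1$, its output
$\widehat h:\mathcal X\to\{-1,+1\}$ satisfies, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
 L(\widehat h)\le L^*+400\sqrt{\frac{L^*(d+\log(6/\delta))}{n}}
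 +400^2\,\frac{d+\log(6/\delta)}{n}.
\end{equation}
\end{theorem}

This implies \cite[Theorem~1]{MQZ}, where both constants are $2\cdot10^8$ and
the logarithm is $\log(48/\delta)$.  Section~\ref{sec:loo} reproves the first
stage of \cite{HS} for subsamples of a fixed size.  The new arguments are in
Section~\ref{sec:pac}, and the central one is Lemma~\ref{lem:conditioning}.
The event that the bagged score is bad does not depend on the order of the
sample.  Conditioned on this event, the sample is therefore exchangeable, and
a leave-one-out bound needs nothing more.  Unless the event is very unlikely,
a held-out observation also remains close to a fresh draw from $P$.  The
score is then good on average over the event on which it is bad, which is
impossible.  Apart from the classical Rademacher bound for VC classes, which
the earlier proofs also use, we rely only on Doob's inequality and basic
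properties of relative entropy and of the Poisson distribution.

\section{Subsample voting and the truncated leave-one-out bound}
\label{sec:loo}

In this section we define the learner and prove a deterministic inequality
for it.  Fix a rule that assigns to each finite labeled sample $S$ a
classifier $\ERM(S)\in\Hc$ with the fewest mistakes on $S$, regardless of the
order in which $S$ is listed.  Fix also an integer $m\ge1$.  If
$S=(z_1,\ldots,z_t)$ and $T\subseteq[t]$, let $S_T=(z_i)_{i\in T}$ and
$S^{-i}=S_{[t]\setminus\{i\}}$.  For $t\ge m$, the \emph{vote} of $S$ is the
score
\[
 q(x;S)=\binom tm^{-1}\sum_{T\subseteq[t],\ |T|=m}\ERM(S_T)(x)\in[-1,1].
\]
It is symmetric in $S$ and takes finitely many values.

\begin{algorithm}[H]
\caption{Subsample voting with a held-out threshold.}
\label{alg:main}
\textbf{Input:} Observations $Z_1,\ldots,Z_n$.\\
\textbf{Output:} A classifier $\widehat h:\mathcal X\to\{-1,+1\}$.
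\begin{algorithmic}[1]
 \STATE Set $m=\lfloor n/4\rfloor$.  If $m=0$, return the constant $+1$.
 \STATE Form the vote $\widehat p(x)=q(x;(Z_1,\ldots,Z_{3m}))$.
 \STATE Among the classifiers $x\mapsto2\one\{\widehat p(x)\ge u\}-1$ with
 $u\in[-1,1]$, return one with the fewest mistakes on
 $Z_{3m+1},\ldots,Z_{4m}$, taking the largest such $u$.
\end{algorithmic}
\end{algorithm}

For $a\in[-1,1]$, $y\in\{-1,+1\}$, and $0<\eta<1$, put
\[
 \ell(a,y)=\frac{1-ay}2,\qquad
 \ell_\eta(a,y)=\bigl(\ell(a,y)-\eta\bigr)_+ .
\]
Thus $\ell(q(x;S),y)$ is the fraction of voters that err on $(x,y)$.  The
truncated loss $\ell_\eta$ takes values in $[0,1]$ and is convex in $a$.  The
parameter $\eta$ appears only in the analysis.

We use the VC dimension through one classical fact.  If a nonempty
$\F\subseteq\{0,1\}^s$ has VC dimension at most $d$ and
$\varepsilon_1,\ldots,\varepsilon_s$ are independent uniform signs,
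then\footnote{The constant is obtained as follows.  Let $M(u)$, $0<u\le1$, be
the $u$-packing number of $\F$ in the metric $s^{-1/2}\|f-f'\|_2$.  Haussler
\cite{Haussler1995} proved $M(u)\le e(d+1)(2e/u^2)^d$, which is at most
$(2e/u)^{2d}$.  Dudley's inequality \cite[Corollary~13.2]{BLM2013} bounds the
left side of \eqref{eq:vc} by $12\sqrt s\int_0^1\sqrt{\log M(u)}\,du$.  By
Jensen's inequality, this is at most $12\sqrt{2(2+\log2)ds}\le30\sqrt{ds}$.}
\begin{equation}\label{eq:vc}
 \E\max_{f\in\F}\sum_{i=1}^s\varepsilon_if_i\le30\sqrt{ds}.
\end{equation}

\begin{lemma}[Truncated leave-one-out bound]\label{lem:loo}
For every sample $S=((x_i,y_i))_{i=1}^{2m}$, every $h\in\Hc$, and every
$0<\eta<1$,
\begin{equation}\label{eq:loo}
 \frac1{2m}\sum_{i=1}^{2m}\ell_\eta\bigl(q(x_i;S^{-i}),y_i\bigr)
 \le\frac1{2m}\sum_{i=1}^{2m}\one\{h(x_i)\ne y_i\}+\frac{900d}{\eta m}.
\end{equation}
\end{lemma}

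\begin{proof}
For $g\in\Hc$, write $\ell_i(g)=\one\{g(x_i)\ne y_i\}$.  The vectors
$(\ell_i(g))_i$ form a class of VC dimension at most $d$.  Let $T$ be a
uniformly random $m$-element subset of $[2m]$, and let $h_T=\ERM(S_T)$.
Each index lies outside $T$ with probability $1/2$, so
\[
 w_i:=\ell\bigl(q(x_i;S^{-i}),y_i\bigr)
 =\E[\ell_i(h_T)\mid i\notin T]
 =2\,\E\bigl[\ell_i(h_T)\one\{i\notin T\}\bigr].
\]
The set $D=\{i:w_i>\eta\}$ is not random.  Put $\varepsilon_i=-1$ for $i\in T$
and $\varepsilon_i=+1$ otherwise.  Since $h_T$ makes no more mistakes on
$S_T$ than $h$ does,
\begin{equation}\label{eq:split}
 \sum_{i\in D\setminus T}\ell_i(h_T)
 =\sum_{i\in D\cap T}\ell_i(h_T)+\sum_{i\in D}\varepsilon_i\ell_i(h_T)
 \le\sum_{i\in T}\ell_i(h)+\max_{g\in\Hc}\sum_{i\in D}\varepsilon_i\ell_i(g).
\end{equation}
We may generate $T$ by arranging $[2m]$ uniformly at random in a $2\times m$
array and choosing one entry of each column by a fair coin.  Given the array,
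the signs within either row are independent and uniform.  If the rows contain
$s_1$ and $s_2$ elements of $D$, then \eqref{eq:vc}, applied to each row,
bounds the expected maximum in \eqref{eq:split} by
$30\sqrt{ds_1}+30\sqrt{ds_2}\le30\sqrt{2d|D|}$.  Taking expectations in
\eqref{eq:split} and doubling, we get
\[
 \sum_{i=1}^{2m}(w_i-\eta)_+=\sum_{i\in D}w_i-\eta|D|
 \le\sum_{i=1}^{2m}\ell_i(h)+60\sqrt{2d|D|}-\eta|D|
 \le\sum_{i=1}^{2m}\ell_i(h)+\frac{1800d}{\eta},
\]
where the last step is the AM--GM inequality.  Now divide by $2m$.
\end{proof}

\begin{remark}[Sources of the argument]
The decomposition \eqref{eq:split} comes from the proof of
\cite[Lemma~2.1]{MQZ}.  Subtracting $\eta$ to cancel the dependence on $|D|$
is the idea of Hanneke and Shaeiri \cite{HS}.  Both papers retain each index
independently with probability $1/2$.  We have added only the standard pairing
device, which permits subsamples of a fixed size.
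\end{remark}

\section{From exchangeability to PAC bounds}\label{sec:pac}

The truncated risk of a score $p:\mathcal X\to[-1,1]$ is
\[
 L_\eta(p)=\E_{(X,Y)\sim P}\,\ell_\eta(p(X),Y).
\]
We first bound $L_\eta(\widehat p)$ with high probability, and then pass from
$\widehat p$ to $\widehat h$.  Both steps use the inequality
\begin{equation}\label{eq:exp}
 e^x\le1+x+x^2,\qquad |x|\le1.
\end{equation}

\subsection{A high probability bound by conditioning}

Call $A\subseteq\Zc^{3m}$ \emph{symmetric} if it is invariant under
permutations of the coordinates.  The next lemma says that, after conditioning
on a symmetric event that is not too unlikely, each of the first $2m$
observations still behaves like a fresh draw from $P$ given its predecessors.

\begin{lemma}[Conditioning on a symmetric event]\label{lem:conditioning}
Let $b>0$, and let $A\subseteq\Zc^{3m}$ be symmetric with
$P^{3m}(A)\ge e^{-b}$.  Let $Q=P^{3m}(\,\cdot\mid A)$, and let $Q_t$ be the
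law of the first $t$ coordinates under $Q$.  Then, for all $1\le t\le2m$,
$f:\Zc^t\to[0,1]$, and $0<\eta<1$,
\[
 \bigl|\E_{Q_t}f-\E_{Q_{t-1}\otimes P}f\bigr|
 \le\eta\,\E_{Q_{t-1}\otimes P}f+\frac b{\eta m},
\]
where $Q_0\otimes P$ means $P$.
\end{lemma}

\begin{theorem}[The truncated risk of the vote]\label{thm:vote}
Let $\widehat p=q(\,\cdot\,;S)$, where $S\sim P^{3m}$.  For all $0<\eta<1$
and $b>0$, with probability at least $1-e^{-b}$,
\begin{equation}\label{eq:vote}
 (1-\eta)L_\eta(\widehat p)\le(1+\eta)L^*+\frac{900d+2b}{\eta m}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
The set $A$ of samples violating \eqref{eq:vote} is symmetric.  Suppose that
$P^{3m}(A)\ge e^{-b}$, and let $Q=P^{3m}(\,\cdot\mid A)$, an exchangeable law.
Take $h^*\in\Hc$ of risk $L^*$ and, writing $z_i=(x_i,y_i)$, put
\[
 f(z_1,\ldots,z_{2m})
 =\ell_\eta\bigl(q(x_{2m};(z_1,\ldots,z_{2m-1})),y_{2m}\bigr),
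 \qquad
 f^*(z_1)=\one\{h^*(x_1)\ne y_1\}.
\]
The vote $\widehat p$ is the average of the votes $q(\,\cdot\,;S_J)$ over all
$J\subseteq[3m]$ of size $2m-1$, since every $m$-element set lies in equally
many $J$.  Under $Q$, each $S_J$ has law $Q_{2m-1}$.  Therefore
\begin{align*}
 (1-\eta)\,\E_QL_\eta(\widehat p)
 &\le(1-\eta)\,\E_{Q_{2m-1}\otimes P}f
 &&\text{(convexity of $\ell_\eta$)}\\
 &\le\E_{Q_{2m}}f+\frac b{\eta m}
 &&\text{(Lemma~\ref{lem:conditioning} with $t=2m$)}\\
 &\le\E_{Q_1}f^*+\frac{900d+b}{\eta m}
 &&\text{(Lemma~\ref{lem:loo} and exchangeability)}\\
 &\le(1+\eta)L^*+\frac{900d+2b}{\eta m}
 &&\text{(Lemma~\ref{lem:conditioning} with $t=1$).}
\end{align*}
But \eqref{eq:vote} fails $Q$-almost surely, so this is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditioning}]
Write $\KL(\nu\|\mu)=\E_\nu\log(d\nu/d\mu)$ for relative entropy, and let
$\kappa_j=\KL(Q_j\|Q_{j-1}\otimes P)\ge0$.  By the chain rule,
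\[
 \kappa_1+\cdots+\kappa_{3m}=\KL(Q\|P^{3m})=\log\frac1{P^{3m}(A)}\le b.
\]
Since $Q$ is exchangeable, deleting the first coordinate maps $Q_{j+1}$ to
$Q_j$ and maps $Q_j\otimes P$ to $Q_{j-1}\otimes P$.  Passing to marginals
cannot increase relative entropy, so $\kappa_j\le\kappa_{j+1}$.  For
$t\le2m$, each of the last $m$ terms of the sum is thus at least $\kappa_t$,
and hence $\kappa_t\le b/m$.

Now let $\nu=Q_t$, $\mu=Q_{t-1}\otimes P$, and $g=\pm\eta f$.  The
Donsker--Varadhan inequality $\E_\nu g\le\KL(\nu\|\mu)+\log\E_\mu e^g$
\cite[Chapter~4]{BLM2013}, followed by $\log x\le x-1$ and \eqref{eq:exp},
gives
\[
 \E_\nu g\le\kappa_t+\E_\mu(e^g-1)\le\frac bm+\E_\mu g+\eta^2\,\E_\mu f.
\]
Subtract $\E_\mu g$ and divide by $\eta$.  The two choices of sign give the
claim.
\end{proof}

\begin{remark}[Relation to earlier arguments]
Bounding the probability of an event through the relative entropy of the
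conditioned law is a classical method of Csisz\'ar \cite{Csiszar1984} and
Marton \cite{Marton1986}.  The monotonicity of $\kappa_j$ is a form of the
familiar fact that the conditional entropies of a stationary sequence
decrease.  We have not seen these ideas applied to leave-one-out bounds.  A
leave-one-out bound does not by itself imply good tails
\cite{ACSZ2023Negative}, and \cite{ACSZ2023,MQZ,HS} respond by averaging over
many sample sizes.  Here one size suffices, because $\kappa_{2m}$ is
controlled by the $m$ observations that the leave-one-out bound does not use.
\end{remark}

\subsection{A binary classifier by thresholding}

Choosing a threshold on held-out data is the last step in both \cite{MQZ} and
\cite{HS}.  To analyze it directly, we count false positives and false
negatives separately.  Each kind of error ranges over nested sets, and along
nested sets a Poisson sample has independent increments.  The passage to a
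Poisson sample size is the usual one for monotone events
\cite[Section~5.4]{MU2005}.

\begin{lemma}[Threshold selection]\label{lem:threshold}
Fix a score $p:\mathcal X\to[-1,1]$ with finitely many values, and let
$h_u(x)=2\one\{p(x)\ge u\}-1$ for $u\in[-1,1]$.  Let $\widehat h$ minimize,
among these classifiers, the empirical risk $\widehat L$ on $m$ independent
draws from $P$.  For all $0<\eta<1$ and $b>0$, with probability at least
$1-5e^{-b}$,
\begin{equation}\label{eq:threshold}
 (1-\eta)L(\widehat h)\le(1+\eta)\min_uL(h_u)+\frac{3b}{\eta m}.
\end{equation}
\end{lemma}

\begin{proof}
Extend the draws to an infinite i.i.d.\ sequence, and let $N_t(A)$ count how
many of the first $t$ fall in $A$.  Given sets
$A_1\subseteq\cdots\subseteq A_k\subseteq\Zc$, consider the events
\[
 B_t=\bigl\{(1-\eta)mP(A_j)>N_t(A_j)+b/\eta\ \text{ for some }j\bigr\},
 \qquad t\ge0.
\]
We claim that $\Prob(B_m)\le2e^{-b}$.  Let $K$ be an independent Poisson
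variable of mean $m$.  The events $B_t$ decrease with $t$, and
$\Prob(K\le m)\ge1/2$ \cite{Teicher1955}, so $\Prob(B_m)\le2\Prob(B_K)$.  With
$A_0=\varnothing$, the counts $N_K(A_j\setminus A_{j-1})$ are independent
Poisson variables of means $mP(A_j\setminus A_{j-1})$.  Hence
\[
 M_j=\exp\bigl((1-e^{-\eta})mP(A_j)-\eta N_K(A_j)\bigr)
\]
is a positive martingale of mean one.  By \eqref{eq:exp},
$1-e^{-\eta}\ge\eta(1-\eta)$, so $B_K$ implies $\max_jM_j>e^b$.  Doob's
maximal inequality gives $\Prob(B_K)\le e^{-b}$, proving the claim.

The error set of $h_u$ is the disjoint union of $\{(x,-1):p(x)\ge u\}$ and
$\{(x,+1):p(x)<u\}$.  As $u$ varies, each of the two runs through a finite
nested family.  Applying the claim to both families and adding, we find that,
with probability at least $1-4e^{-b}$,
\[
 (1-\eta)L(h_u)\le\widehat L(h_u)+\frac{2b}{\eta m}
 \qquad\text{for all }u.
\]
Finally, let $v$ minimize $L(h_v)$.  The count $m\widehat L(h_v)$ is binomial,
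so $\E e^{\eta m\widehat L(h_v)}\le e^{\eta(1+\eta)mL(h_v)}$ by
\eqref{eq:exp}.  By Markov's inequality, with probability at least
$1-e^{-b}$,
\[
 \widehat L(\widehat h)\le\widehat L(h_v)\le(1+\eta)L(h_v)+\frac b{\eta m}.
\]
The last two displays give \eqref{eq:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
If $n<4$, the right side of \eqref{eq:main} is larger than one.  Otherwise
$m\ge n/7$.  Set
\[
 b=\log\frac6\delta,\qquad
 r=200^2\,\frac{d+b}n,\qquad
 \eta=\frac16\cdot\frac{\sqrt r}{\sqrt{L^*}+2\sqrt r}\le\frac1{12},
\]
and note that $(900d+5b)/m\le r/6$.  Let $h_u$ be the threshold classifiers
of $\widehat p$.  If $u$ is uniform on $[-1+2\eta,1-2\eta]$, then $h_u$ errs
on a given $(x,y)$ with probability at most
\[
 \frac{(1-2\eta-y\widehat p(x))_+}{2-4\eta}
 =\frac{\ell_\eta(\widehat p(x),y)}{1-2\eta}.
\]
Averaging over $(x,y)\sim P$ shows that
$\min_uL(h_u)\le L_\eta(\widehat p)/(1-2\eta)$.

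Apply Theorem~\ref{thm:vote} to $Z_1,\ldots,Z_{3m}$ and, conditionally on
these observations, apply Lemma~\ref{lem:threshold} to $p=\widehat p$.  With
probability at least $1-6e^{-b}=1-\delta$ both conclusions hold, and then
\[
 L(\widehat h)
 \le\frac{(1+\eta)^2}{(1-\eta)^2(1-2\eta)}
 \left(L^*+\frac{900d+5b}{\eta m}\right)
 \le\frac1{1-6\eta}\left(L^*+\frac r{6\eta}\right).
\]
The second step uses $1+\eta\le1/(1-\eta)$ and
$(1-\eta)^4(1-2\eta)\ge1-6\eta$.  For our choice of $\eta$, the last
expression equals
\[
 \left(1+\frac{\sqrt r}{\sqrt{L^*}+\sqrt r}\right)
 \left(L^*+\sqrt{L^*r}+2r\right)
 \le L^*+2\sqrt{L^*r}+4r,
\]
which is the right side of \eqref{eq:main}.
\end{proof}

\appendix

\section{AI disclosure}

This paper, including its proofs, was written by Claude, an AI model developed
by Anthropic, with \cite{MQZ} as the starting point.  The proofs have not been
refereed or machine checked.

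\end{document}
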